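# Stable pathologies of multivariate minimum distance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance estimates based on the half-space and Kolmogorov distances are studied in $\mathbb R^k$, $k\ge2$, under misspecification. For the normal and other smooth elliptical location–scatter models, the minimum half-space distance estimate is inconsistent throughout open sets of densities (in a weighted $C^1$ topology) arbitrarily near the model. However ties are broken, its limit points almost surely fill a convex set of dimension $k(k-1)/2$. For the normal model this happens at every mixture of two distinct normals with a common covariance. For either distance and every regular analytic model with at least two parameters, there are open sets arbitrarily near the model on which the estimate converges no faster than $n^{-1/3}$, and on which no estimator of the minimum distance functional is uniformly root-$n$ consistent.

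*Key words and phrases.* Inconsistency, half-space distance, Kolmogorov distance, misspecification, Haar condition.

## 1. Introduction

It is natural to regard the known failures of minimum distance (MD) estimators as exceptional. Donoho and Liu (1988b) found distributions near the $N(\theta,1)$ model at which some non-Hilbertian MD estimators have no limit, but those examples rest on an exact tie between two solutions, arranged by symmetry. For the Kolmogorov distance they found large asymptotic variances, but the rate was still root-$n$. One might conclude that at a typical smooth distribution near the model, an MD estimator of Kolmogorov type converges at the usual rate.

We show that for multivariate data this conclusion is false, in two ways.

First, fit a normal distribution with unknown mean and covariance by minimizing the largest discrepancy over half-spaces. If the data come from the gross-error law $(1-\varepsilon)N(0,I)+\varepsilon N(a,I)$, with $a\neq0$, the estimate does not converge. Every sequence of minimizers returns infinitely often near every point of a convex set of dimension $k(k-1)/2$. For small $\varepsilon$, no sufficiently small smooth change in the density removes the phenomenon.

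Second, the loss of root-$n$ consistency is universal. It occurs on open sets of densities near *every* regular analytic model with two or more parameters, for both the half-space and the Kolmogorov distance. On these sets the MD functional is itself a nonparametric quantity, which no method estimates at a uniform root-$n$ rate.

The estimators go back to Wolfowitz (1957). Their root-$n$ behavior at the model is covered by Pollard (1980), and their robustness by Donoho and Liu (1988a). For the half-space distance, see Beran and Millar (1986) and Zhu, Jiao and Steinhardt (2020, 2022), who use it for robust estimation in high dimensions. Robustness bounds limit the distance from the estimate to the uncontaminated parameter. They do not say that the estimate converges. Oscillation between tied solutions was exhibited by Freedman and Diaconis (1982) for M-estimators and by Donoho and Liu (1988b) for the variation and Prohorov distances. We know of no earlier result giving an open set of inconsistency for these MD estimators, or a loss of rate valid for all such models.

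Two ideas are borrowed. One is the local scale $n^{-1/3}$ for empirical processes indexed by sets, with its maximal inequality, from Kim and Pollard (1990); see Seo and Otsu (2018) for set-identified problems. The other comes from Chebyshev approximation. Haar's condition fails on multidimensional domains [Mairhuber (1956)], and a best approximation may then have too few extremal points [Osborne and Watson (1969)].

*Some notation.* The observations are i.i.d. from $P$ on $\mathbb R^k$, with empirical measure $P_n$. The model is $\{P_\theta:\theta\in\Theta\}$, with $\Theta$ open in $\mathbb R^d$. The distance is $\mu(P,Q)=\sup_{s\in S}|P(A_s)-Q(A_s)|$, in one of two forms.

| Distance | $A_s$ | $S$ |
|---|---|---|
| Kolmogorov | $\{x: x_j\le s_j \text{ for all } j\}$ | $\mathbb R^k$ |
| Half-space | $\{x:u\cdot x\le t\}$, $s=(u,t)$ | $\mathbb S^{k-1}\times\mathbb R$ |

For half-spaces we count $s$ and $-s$ as the same point when listing points of $S$. For $k=1$ we use the first form.

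Put $F_Q(s)=Q(A_s)$, and $F_f(s)=\int_{A_s}f$ for an integrable function $f$. Write
$$F_\theta=F_{P_\theta},\qquad g_\theta=\nabla_\theta F_\theta,\qquad R_\theta=F_P-F_\theta,$$
$$\Lambda(\theta)=\mu(P,P_\theta),\qquad \Lambda_n(\theta)=\mu(P_n,P_\theta).$$
Let $\Lambda^*=\inf\Lambda$, let $M$ be the set of minimizers of $\Lambda$, and let
$$M_n(e)=\{\theta:\Lambda_n(\theta)\le\inf\Lambda_n+e\}.$$
An MD estimate is any element of $M_n=M_n(0)$.

For $f\in C^1(\mathbb R^k)$ put
$$\|f\|=\sup_x\,(1+|x|)^{k+2}\bigl(|f(x)|+|\nabla f(x)|\bigr).$$
Let $\mathcal D$ be the set of strictly positive probability densities of finite norm. Open sets and neighborhoods of densities refer to $(\mathcal D,\|\cdot\|)$.

A *peak* of a function $R$ on $S$ is a point where $|R|$ attains its supremum. A $C^2$ function has *clean peaks* if it has finitely many peaks, its Hessian is nonsingular at each, and $|R|$ is bounded away from its supremum outside any neighborhood of them.

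## 2. Pathologies on open sets

*Inconsistency.* Let $k\ge2$ and let $\mu$ be the half-space distance. In an *elliptical model*, $\theta=(m,\Sigma)$ with $\Sigma$ positive definite, and $P_\theta$ is the law of $m+\Sigma^{1/2}Z$. Here $Z$ is spherically symmetric with density in $\mathcal D$, and its first coordinate has a $C^\infty$ distribution function $G$. Thus
$$F_\theta(u,t)=G\Bigl(\frac{t-u\cdot m}{\sqrt{u'\Sigma u}}\Bigr).$$
Call $\theta$ an *aligned fit* to $P$ if $R_\theta$ has clean peaks $(u,t_1),\dots,(u,t_r)$ with a common $u$ and $t_1<\dots<t_r$, and the signs of $R_\theta$ along this list change at least twice.

**Theorem 1.** *Consider an elliptical model with $k\ge2$ and the half-space distance. Suppose $P$ has a density in $\mathcal D$ and an aligned fit. Let $0\le e_n=O(n^{-2/3})$.*

(i) *$M$ is a compact convex set of dimension $k(k-1)/2$.*

(ii) *For every $\theta\in M$ and $\eta>0$,*
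$$\liminf_n P^n\{M_n(e_n)\text{ is nonempty and lies within }\eta\text{ of }\theta\}>0 .$$

(iii) *Almost surely, every sequence $\hat\theta_n\in M_n(e_n)$ has exactly $M$ as its set of limit points. No estimator $\hat\theta_n\in M_n(e_n)$ converges in probability, even along a subsequence.*

The next result shows that the hypothesis is stable and holds in familiar cases. In it, $\mathbf e_1$ is the first coordinate vector.

**Theorem 2.** *Consider an elliptical model with $k\ge2$ and the half-space distance.*

(i) *The densities having an aligned fit with exactly three peaks form an open set $\mathcal O\subset\mathcal D$.*

(ii) *For every $\theta_0$ there is $f\in C_c^\infty$ such that $p_{\theta_0}+\varepsilon f\in\mathcal O$ for all small $\varepsilon>0$. At this density $\Lambda^*=\varepsilon$, and $M$ contains a $k(k-1)/2$-dimensional ball of radius $c\varepsilon$, with $c>0$ independent of $\varepsilon$.*

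(iii) *In the normal model, $P=(1-\varepsilon)N(0,I)+\varepsilon N(a\mathbf e_1,I)$ has an aligned fit for all $0<\varepsilon<1$ and $a>0$. Moreover*
$$M=\{(m_1\mathbf e_1,\operatorname{diag}(\tau^2,B)):\ b_-I\preceq B\preceq b_+I\},$$
*where $m_1$, $\tau$ and $b_-<1<b_+$ depend only on $\varepsilon$ and $a$. For fixed $a$ and small $\varepsilon$, the density of $P$ lies in $\mathcal O$.*

By affine equivariance, (iii) covers every mixture of two distinct normals with a common covariance.

The proofs are in Section 4; the picture behind them is as follows. At an aligned fit the distance is attained in one direction $u$. The heights of the peaks determine location and scale along $u$. Their positions determine the rest of $m$ and of $\Sigma u$. The remaining $k(k-1)/2$ parameters affect only the *curvature* of the peaks, which does not enter $\Lambda$. In a sample, noise raises each peak by an amount of order $n^{-2/3}$ that does depend on the curvature. The remaining parameters are therefore chosen by the observations within about $n^{-1/3}$ of a few hyperplanes, and those observations keep changing as $n$ grows.

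*Loss of the root-$n$ rate.* Now let $\mu$ be either distance. Call a model *regular at $\theta_0$* if the following hold.

(A1) Each $P_\theta$ has a density $p_\theta\in\mathcal D$, and $F_\theta(s)$ is $C^\infty$ in $(\theta,s)$.

(A2) $\sup_s|F_\theta-F_{\theta_0}-(\theta-\theta_0)\cdot g_{\theta_0}|=o(|\theta-\theta_0|)$, and $\mu(P_\theta,P_{\theta_0})\to0$ only if $\theta\to\theta_0$.

(A3) For $v\ne0$, the function $v\cdot g_{\theta_0}$ does not vanish on any nonempty open set.

These conditions give root-$n$ consistency at $P_{\theta_0}$. Condition (A3) holds whenever the components of $g_{\theta_0}$ are real analytic and linearly independent, as for the normal location and location–covariance families. A zero of a function is *simple* if the gradient there is nonzero.

**Theorem 3.** *Let $\mu$ be the Kolmogorov or half-space distance, and let the model be regular at $\theta_0$. Suppose $k\ge2$ and $d\ge2$, or, more generally, that some $v\cdot g_{\theta_0}$ has $d$ distinct simple zeros. Then there is $f\in C_c^\infty$ such that, for every small $\varepsilon>0$, the density $p_{\theta_0}+\varepsilon f$ has an open neighborhood $\mathcal U$ on which $M$ is nonempty and the following hold.*

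(i) *For every $p\in\mathcal U$, $\theta^*\in\Theta$ and $L<\infty$,*
$$\liminf_nP^n\{M_n\neq\varnothing\text{ and }\operatorname{dist}(\theta^*,M_n)\ge Ln^{-1/3}\}>0 .$$

(ii) *Let $T(q)$ be any choice of a population minimizer for $q\in\mathcal U$. Fix $p\in\mathcal U$ and an integer $\beta\ge1$. Let $\mathcal U_\beta$ consist of those $q\in\mathcal U$ for which all derivatives of $q-p$ up to order $\beta$ are bounded by $1$. Then for some $c>0$,*
$$\liminf_n\ \inf_{T_n}\ \sup_{q\in\mathcal U_\beta}Q^n\{|T_n-T(q)|\ge c\,n^{-\beta/(2\beta+1)}\}>0,$$
*where the infimum is over all estimators.*

This too has a simple picture. With $d+1$ peaks in general position, the minimizer is found by equating their heights. Heights are probabilities, and can be estimated at rate $n^{-1/2}$. With at most $d$ peaks, optimality forces the vectors $g_\theta(s_i)$ at the peaks to be linearly dependent. This is a condition on the positions of the peaks, which are as hard to estimate as a mode.

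*Interpretation.* Near an elliptical model, the triangle inequality confines the limit points of the estimate to a region of diameter $O(\Lambda^*)$. By Theorem 2(ii), the estimate can wander forever over a region of that order. Automatic robustness therefore does not provide a limiting value on which to center a confidence set. Theorem 3 shows that choosing another regular multiparameter model cannot restore root-$n$ convergence throughout a neighborhood.

Our open sets are open in $\mathcal D$. We do not claim that they are dense, or open for $\mu$. Theorem 3 gives only lower bounds.

## 3. Cases of good behavior

The inconsistency can be removed by minimizing less carefully. Enlarging the set of minimizers is a familiar device under partial identification [Chernozhukov, Hong and Tamer (2007)]. Here the necessary enlargement can be found exactly.

**Theorem 4.** *Let the model and $P$ be as in Theorem 1, and let $0\le e_n\to0$. If $n^{2/3}e_n\to\infty$, then $M_n(e_n)\to M$ in Hausdorff distance, in probability, and an element of $M_n(e_n)$ maximizing $\det\Sigma$ converges in probability. Otherwise no estimator $\hat\theta_n\in M_n(e_n)$ converges in probability.*

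On the line, the Haar condition excludes both pathologies. The following is a statistical form of the classical strong uniqueness theorem [Newman and Shapiro (1963), Braess (1986)], included for comparison.

**Theorem 5.** *Let $k=1$, and let (A1) and (A2) hold at every parameter value. Suppose each function $v\cdot g_\theta$ with $v\ne0$, and each $F_\theta-F_{\theta'}$ with $\theta\ne\theta'$, has at most $d-1$ zeros counted with multiplicity. Then every continuous $P$ sufficiently close in $\mu$ to a given $P_{\theta_0}$ has a unique minimizer $\theta^*$, and every MD estimate satisfies $\hat\theta_n-\theta^*=O_P(n^{-1/2})$.*

Theorem 5 covers $N(\theta,1)$ and $N(m,\tau^2)$. This explains why the Kolmogorov examples of Donoho and Liu (1988b) retain the root-$n$ rate. The scale family $N(0,\tau^2)$ falls under Theorem 3 instead, because $g_\tau$ has a simple zero at the origin.

## 4. Proofs

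Near a given half-space we rotate its normal to $\mathbf e_1$, write $x=(x_1,z)$, and use the coordinates
$$s=(t,y)\in\mathbb R\times\mathbb R^{k-1},\qquad A_s=\{x:x_1+y\cdot z\le t\}.$$
For any probability $Q$, the suprema of $|F_Q-F_\theta|$ over an open set $N$ and over $-N$ agree, so we ignore $-N$.

Differentiation under the integral shows that $f\mapsto F_f$ is bounded from $\|\cdot\|$ to the uniform norm on $S$, and to the $C^2$ norm on each compact set. Functions on $S$ are called *close* if they are close in both senses. Strict concavity near a nondegenerate maximum gives the following fact.

(S) Let $R$ have clean peaks. Let $\tilde R$ be close to $R$ and have a critical point near each peak of $R$, with $|\tilde R|$ equal at all these points. Then they are exactly the peaks of $\tilde R$, and they are clean.

**Proof of Theorem 1.** Lemma 4.1 gives (i), and shows that it suffices to prove (ii) for an aligned fit $\theta_0$. By affine equivariance take $\theta_0=(0,I)$, with peaks $s_i=(t_i,0)$ and signs $\sigma_i$. Put
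$$\theta_B=(0,\operatorname{diag}(1,B)),\qquad H_i(B)=-\sigma_i\nabla^2R_{\theta_B}(s_i),\qquad H_i=H_i(I)\succ0 .$$
Fix a small $\gamma>0$ and let $\delta=Kn^{-1/3}$, with $K$ to be chosen. Constants $c,C$ do not depend on $\gamma$ or $K$. All assertions are for large $n$.

*A nearby law.* Choose $\psi\in C_c^\infty(\mathbb R)$ with $0\le\psi(x)\le x^2/2$, and $\psi(x)=x^2/2$ on $[-1,1]$. Choose nonnegative $\varphi_i\in C_c^\infty(\mathbb R^{k-1})$ with
$$\int(h_0-h_1\cdot z)^2\varphi_i(z)\,dz=h'H_ih\qquad\text{for all }h=(h_0,h_1).$$
This prescribes a positive mass, a mean and a positive definite covariance for $\varphi_i$, so a multiple of an affine image of a bump function will do. Define
$$f_n(x)=\sum_i\sigma_i\,\delta\,\psi'\Bigl(\frac{x_1-t_i}{\delta}\Bigr)\varphi_i(z).$$
Then $q_n=p+f_n$ is a density, $q_n\le2p$, $\int|f_n|\le C\delta^2$ and $\int f_n^2/p\le C\delta^3$. For $h$ in a small fixed ball $N$ about $0$,
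$$b_i(h):=\sigma_iF_{f_n}(s_i+h)=\delta^2\int\psi\Bigl(\frac{h_0-h_1\cdot z}{\delta}\Bigr)\varphi_i(z)\,dz .$$
Hence
$$0\le b_i(h)\le\min\bigl(\tfrac12h'H_ih,\ C\delta^2\bigr),\qquad b_i(h)=\tfrac12h'H_ih\ \text{ for }|h|\le c_0\delta. \tag{4.1}$$

*An event.* Put $\nu_n=F_{P_n}-F_{q_n}$. Let $E_n$ be the event that $\sup|\nu_n|\le Ln^{-1/2}$ and
$$|\nu_n(s_i+h)-\nu_n(s_i)|\le\gamma(\delta^2+|h|^2)\qquad\text{for all } i\text{ and all }h\in N .$$
By Lemma 4.2 we can choose $L$ and $K$ so that $Q_n^n(E_n)\ge\frac12$ and $e_n\le\gamma\delta^2$. The same lemma then gives
$$P^n(E_n)\ge\tfrac14\exp(-CK^3). \tag{4.2}$$
The next two steps are deterministic and uniform on $E_n$. On this event
$$F_{P_n}-F_\theta=R_\theta+F_{f_n}+\nu_n,\qquad \sup_\theta|\Lambda_n-\Lambda|=O(n^{-1/2}).$$
In particular $M_n$ is nonempty, by Lemma 4.1.

*An upper bound.* Put $\zeta=(m_1,\sqrt{\Sigma_{11}}-1)$ and $w_i=\sigma_iG'(t_i)(1,t_i)$. The value $R_\theta(s_i)$ depends only on $\zeta$, and
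$$\sigma_iR_\theta(s_i)=\Lambda^*+w_i\cdot\zeta+O(|\zeta|^2),\qquad \max_iw_i\cdot\zeta\ge c|\zeta| . \tag{4.3}$$
The inequality holds because an affine function that weakly alternates in sign at three points is zero.

Let $\xi_i=\sigma_i\nu_n(s_i)$ and
$$\ell_n=\min_\zeta\max_i(\xi_i+w_i\cdot\zeta).$$
By (4.3) the minimum is attained at some $\zeta_n=O(n^{-1/2})$. By linear programming duality, $\ell_n=\sum\lambda_i\xi_i$ for some $\lambda$ in
$$\Pi=\Bigl\{\lambda\ge0:\ \sum\lambda_i=1,\ \sum\lambda_iw_i=0\Bigr\}.$$

Let $\tilde\theta_n$ have $\zeta=\zeta_n$ and agree otherwise with $\theta_0$. For $h\in N$,
$$\sigma_iR_{\tilde\theta_n}(s_i+h)=\sigma_iR_{\theta_0}(s_i+h)+w_i\cdot\zeta_n+O(n^{-1/2}|h|+n^{-1}).$$
Since $n^{-1/2}=o(\delta)$,
$$\sigma_i(F_{P_n}-F_{\tilde\theta_n})(s_i+h)\le\Lambda^*+\ell_n+\bigl[\sigma_iR_{\theta_0}(s_i+h)-\Lambda^*+b_i(h)\bigr]+2\gamma(\delta^2+|h|^2).$$
By (4.1), the bracket is at most $-c|h|^2+C\delta^2$. For small $\gamma$, the last two terms therefore have a nonpositive sum when $|h|\ge C_1\delta$, for a suitable constant $C_1$. When $|h|\le C_1\delta$, (4.1) and Taylor's formula bound the bracket above by $o(\delta^2)$. Away from the sets $s_i+N$, the empirical residual is at most $\Lambda^*-c$ in absolute value. Thus
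$$\Lambda_n(\tilde\theta_n)\le\Lambda^*+\ell_n+C\gamma\delta^2. \tag{4.4}$$

*A lower bound.* Let $\hat\theta\in M_n(e_n)$. Then $\Lambda(\hat\theta)\le\Lambda^*+O(n^{-1/2})$. By Lemma 4.1, $\hat\theta=\theta_{\hat B}+o(1)$ for some $\theta_{\hat B}\in M$. Then (4.3) gives $\hat\zeta=O(n^{-1/2})$.

Average the signed empirical residual over the two points $s_i\pm h$, where $|h|\le c_0\delta$. The terms linear in $h$ cancel, and (4.1) and (4.3) give
$$\Lambda_n(\hat\theta)\ge\Lambda^*+\xi_i+w_i\cdot\hat\zeta+\tfrac12h'\bigl(H_i-H_i(\hat B)\bigr)h-C\gamma\delta^2. \tag{4.5}$$
Let $\kappa_i=\sigma_it_iG'(t_i)$ be the second coordinate of $w_i$. By (4.6) below, $H_i-H_i(\hat B)=\kappa_i\operatorname{diag}(0,\hat B-I)$. Write $\operatorname{eig}_+$ for the positive part of the largest eigenvalue. Maximize (4.5) over $h$, multiply by $\lambda_i$, sum over $i$, and compare with (4.4). The result is
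$$\sum_i\lambda_i\operatorname{eig}_+\bigl(\kappa_i(\hat B-I)\bigr)\le C\gamma .$$

Since $\sum\lambda_i\kappa_i=0$, the left side is at least $\frac12\|\hat B-I\|_{\rm op}\sum\lambda_i|\kappa_i|$. At most one $\kappa_i$ is zero, and no element of the compact set $\Pi$ is concentrated on one index. So $\sum\lambda_i|\kappa_i|\ge c$, and $\|\hat B-I\|_{\rm op}\le C\gamma$. For small $\gamma$, the event $E_n$ thus forces all of $M_n(e_n)$ to lie within $\eta$ of $\theta_0$. With (4.2), this proves (ii).

*Limit points.* The event $E_n$ is symmetric in $X_1,\dots,X_n$. By (4.2), Fatou's lemma and the Hewitt–Savage law, it occurs infinitely often almost surely, along any fixed subsequence. Apply this to a countable set of aligned fits dense in $M$, and to all rational $\eta$. Almost surely, every point of $M$ is then a limit point of every sequence $\hat\theta_n$. There are no other limit points, by the Glivenko–Cantelli theorem for half-spaces and Lemma 4.1. Convergence in probability would give almost sure convergence along a fixed subsequence, which has just been excluded. □

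**Lemma 4.1.** *Let $P$ have a density in $\mathcal D$. In an elliptical model, $\{\Lambda\le c\}$ is compact for each $c<\frac12$. If $(0,I)$ is an aligned fit with peaks $s_i=(t_i,0)$, then $\Lambda^*<\frac12$ and $M=\{\theta_B:B\in\mathcal K\}$. Here $\mathcal K$ is a compact convex set of symmetric matrices with $I$ in its interior. Aligned fits are dense in $M$.*

**Proof.** Suppose $\theta_j$ leaves every compact subset of $\Theta$. Along a subsequence there are directions in which the projection of $P_{\theta_j}$ has scale tending to $0$, or scale tending to $\infty$, or bounded scale and diverging location. In each case there are slabs whose probabilities under $P$ and $P_{\theta_j}$ differ by $1-o(1)$. A slab is a difference of two half-spaces, so $\liminf\Lambda(\theta_j)\ge\frac12$. As $\Lambda$ is continuous, the first claim follows.

Let $\theta_0=(0,I)$. The slab between two peaks of opposite sign has discrepancy $2\Lambda(\theta_0)$. This is less than $1$ because both densities are positive.

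Suppose $\Lambda(\theta)\le\Lambda(\theta_0)$. Then $\sigma_i(F_\theta(s_i)-G(t_i))\ge0$ for all $i$. The affine function $(t-m_1)/\sqrt{\Sigma_{11}}-t$ therefore weakly alternates at three points, and so vanishes. Hence $m_1=0$, $\Sigma_{11}=1$, $\Lambda(\theta)=\Lambda(\theta_0)$, and each $s_i$ is a peak of $R_\theta$. Consequently
$$0=\nabla_y(F_\theta-F_{\theta_0})(s_i)=-G'(t_i)(m_2+t_i\Sigma_{21}),$$
where the subscript $2$ denotes the last $k-1$ coordinates. So $m_2=\Sigma_{21}=0$, and $\theta=\theta_B$ for some $B$.

Now $F_{\theta_B}(t,y)=G(t/\sqrt{1+y'By})$. Its value and gradient at $s_i$ do not depend on $B$, and
$$H_i(B)=H_i(I)-\sigma_it_iG'(t_i)\operatorname{diag}(0,B-I). \tag{4.6}$$
By (S), every $B$ near $I$ belongs to $\mathcal K$.

For any fixed half-space, $F_{\theta_B}$ is constant or strictly monotone along a segment of matrices $B$. Hence $\mathcal K$ is convex. For the same reason, if $B\in\mathcal K$ and $B_\tau=(1-\tau)I+\tau B$ with $0\le\tau<1$, then $R_{\theta_{B_\tau}}$ has no peaks besides the $s_i$. These peaks are clean, because $H_i(B_\tau)\succeq(1-\tau)H_i(I)$ and the residual tends to zero as $|t|\to\infty$, uniformly in $u$. Letting $\tau\uparrow1$ proves density. □

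**Lemma 4.2.** *Let $p\in\mathcal D$, $s\in S$, and let $N$ be a bounded neighborhood of $0$ in $\mathbb R^k$. Take a sample from a density $q\le2p$ and put $\nu_n=F_{P_n}-F_q$. For either class of sets there is $C$, independent of $q$, $n$ and $\delta>0$, such that*
$$E\sup|\nu_n|\le\frac C{\sqrt n},\qquad E\sup_{h\in N}\frac{|\nu_n(s+h)-\nu_n(s)|}{\delta^2+|h|^2}\le\frac{C}{\sqrt{n\delta^3}} .$$
*Also $P^n(E)\ge Q^n(E)^2\exp\{-n\int(q-p)^2/p\}$ for every event $E$.*

**Proof.** For a pointwise measurable Vapnik–Chervonenkis class of subsets $A$ of a set $D$,
$$E\sup_A|P_n(A)-Q(A)|\le C\sqrt{Q(D)/n},$$
with $C$ depending only on the index of the class [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. This gives the first bound.

For $|h|\le r$, the sets $A_{s+h}\setminus A_s$ and $A_s\setminus A_{s+h}$ lie in $\{|x_1+y\cdot z-t|\le r(1+|z|)\}$ for half-spaces, and in $\bigcup_j\{|x_j-s_j|\le r\}$ for orthants. Both sets have $Q$-probability at most $Cr$. Taking $r=2^j\delta$ bounds the second expectation by
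$$C\sum_{j\ge0}\frac{(2^j\delta/n)^{1/2}}{4^j\delta^2}.$$
The last assertion is the Cauchy–Schwarz inequality applied to the likelihood ratio. □

**Proof of Theorem 2.** (i) Normalize an aligned fit with three peaks as above, and hold $\Sigma_{22}=I$ fixed. Consider the $3k+3$ equations
$$\sigma_iR_\theta(t_i,y)=l,\qquad\nabla R_\theta(t_i,y)=0\qquad(i=1,2,3)$$
in the $3k+3$ unknowns $t_1,t_2,t_3,y,m,\Sigma_{11},\Sigma_{21},l$. We show that their Jacobian is nonsingular at the given fit. Denote a null vector by dots, and put $\dot s_i=(\dot t_i,\dot y)$.

The first three equations give $w_i\cdot\dot\zeta=\dot l$. By alternation, $\Pi$ contains a vector $\lambda$ with three positive entries. So $\dot l=0$, and then $\dot\zeta=0$. The remaining equations become
$$H_i\dot s_i=\bigl(0,\ \sigma_iG'(t_i)(\dot m_2+t_i\dot\Sigma_{21})\bigr).$$
Take the inner product with $\lambda_i\dot s_i$ and sum. Since $\dot y$ is common to the three points and $\sum\lambda_iw_i=0$, we get $\sum\lambda_i\dot s_i'H_i\dot s_i=0$. Thus every $\dot s_i$ is zero, and then $\dot m_2=\dot\Sigma_{21}=0$.

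The implicit function theorem gives a nearby solution for every nearby density. By (S), it is an aligned fit with three peaks.

(ii) Take $\theta_0=(0,I)$. Apply Lemma 4.3 to three points $(t_i,0)$ with alternating signs. At $p_{\theta_0}+\varepsilon f$ we have $R_{\theta_0}=\varepsilon F_f$, so $\theta_0$ is an aligned fit and $\Lambda^*=\varepsilon$. The function $F_{\theta_B}-F_{\theta_0}$ vanishes with its gradient at the peaks. It is $O(\|B-I\|_{\rm op})$, both uniformly and in $C^2$ on compact sets. Apply (S) to $R_{\theta_B}/\varepsilon$ to see that $\theta_B\in M$ for $\|B-I\|_{\rm op}\le c\varepsilon$.

(iii) Let $F_1$ be the distribution function of the first coordinate. A normal law with the same median is at Kolmogorov distance less than $\frac12$ from $F_1$. By the compactness argument of Lemma 4.1, a closest normal law $N(m_1,\tau^2)$ exists. Let $r$ be $F_1$ minus its distribution function.

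The zeros of $r'$, with their multiplicities, are those of $\log(1-\varepsilon+\varepsilon e^{at-a^2/2})$ minus a quadratic. The third derivative of this difference is
$$a^3\pi(1-\pi)(1-2\pi),\qquad \pi(t)=\frac{\varepsilon e^{at-a^2/2}}{1-\varepsilon+\varepsilon e^{at-a^2/2}},$$
which has one zero, and that zero is simple. By Rolle's theorem, $r'$ has at most four zeros counted with multiplicity.

The signs at the peaks of $r$ change at least twice. Otherwise some affine function would have strictly the sign of $r$ at every peak, and the corresponding small change of $(m_1,\tau)$ would improve the fit. So there are at least three peaks, each a zero of $r'$ of odd order. They must all be simple zeros.

Put $\theta_0=(m_1\mathbf e_1,\operatorname{diag}(\tau^2,I))$. Then
$$R_{\theta_0}(t,y)=E\,r(t-y\cdot Z),\qquad Z\sim N(0,I_{k-1}),$$
and $R_{\theta_0}$ vanishes on half-spaces with normal orthogonal to $\mathbf e_1$. For $y\ne0$ we have $|R_{\theta_0}(t,y)|<\sup|r|$. At a peak $(t_i,0)$ the Hessian is $r''(t_i)I$. So $\theta_0$ is an aligned fit.

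For a unit vector $u\perp \mathbf e_1$, the half-spaces with normals in the span of $\mathbf e_1$ and $u$ pose the same problem with $k=2$, and with $B$ replaced by its quadratic form at $u$. Hence $B\in\mathcal K$ exactly when all these values lie in the interval $[b_-,b_+]$ that Lemma 4.1 gives for $k=2$. This is the stated form of $M$.

Finally let $\varepsilon\to0$. Since $\sup|r|\le\varepsilon$, we have $(m_1,\tau-1)=O(\varepsilon)$. Every sequence of values of $\varepsilon$ therefore has a subsequence along which $r/\varepsilon$ converges uniformly to a function
$$\Phi(t-a)-\Phi(t)+\phi(t)(c_1+c_2t),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. This limit is nonzero and vanishes at infinity, so the peaks stay in a bounded interval. On that interval $\pi<\frac12$ for small $\varepsilon$, and Rolle's theorem allows only three peaks. □

**Lemma 4.3.** *For either class of sets, let $s_i$ be finitely many distinct points and let $\sigma_i=\pm1$. There is $f\in C_c^\infty$ with $\int f=0$ such that $F_f$ has clean peaks exactly at the $s_i$, with $F_f(s_i)=\sigma_i$. As the points vary near their given positions, $f$ can be chosen to vary continuously in $\|\cdot\|$.*

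**Proof.** Let $\Delta\in C_c^\infty(S)$, with $\Delta(-s)=-\Delta(s)$ in the half-space case. We first show that $F_f$ can be made close to $\Delta$, with $f\in C_c^\infty$ and $\int f=0$. For orthants take $f=\partial_1\cdots\partial_k\Delta$.

For half-spaces we use a standard construction for the Radon transform [Helgason (1999)]. Let $\eta$ be an even Schwartz function with $\hat\eta=1$ near $0$, and let $\eta_L(t)=\eta(t/L)/L$. Put $\Delta_L=\Delta-\Delta*\eta_L$, the convolution being in $t$. Each derivative of $\Delta-\Delta_L$ is uniformly $O(1/L)$. The Fourier transform $\hat\Delta_L(u,\tau)$ in $t$ is odd in $(u,\tau)$ and vanishes near $\tau=0$. So
$$\hat f(\tau u)=\mathrm i\tau\hat\Delta_L(u,\tau)$$
defines a real Schwartz function $f$ with integral zero. The Fourier transform of $\partial_tF_f(u,\cdot)$ is $\hat f(\tau u)$, whence $F_f=\Delta_L$. Truncating $f$ and correcting its integral changes it arbitrarily little in $\|\cdot\|$.

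It follows that the linear map $f\mapsto(F_f(s_i),\nabla F_f(s_i))_i$ has dense range. It is therefore bijective on some finite-dimensional space $\mathcal E$ of such functions $f$. Choose $\Delta$ with the required peaks and approximate it. Add a small element of $\mathcal E$ to match the values and gradients at the $s_i$ exactly, and apply (S). The correction depends continuously on the points. □

**Proof of Theorem 3.** Take $\theta_0=0$ and write $g=g_0$. Lemma 4.4 supplies points $s_0,\dots,s_d$, signs $\sigma_i$, a nonempty index set $J$, and a direction $e$ at $s_0$. Put
$$V_i(\theta,s)=-\sigma_ig_\theta(s).$$
For $\theta$ near $0$ and $\mathbf s'=(s_i')$ near $(s_i)$, let $\lambda(\theta,\mathbf s')$ be the barycentric coordinates of the origin with respect to the vectors $V_i(\theta,s_i')$. Let $f^0$ be given by Lemma 4.3 for these points and signs.

*The linearized problem.* We claim that $v=0$ is the only minimizer of
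$$\mathcal L(v)=\sup_s|F_{f^0}(s)-v\cdot g(s)|.$$
Suppose $\mathcal L(v)\le1=\mathcal L(0)$, and write $V_i=V_i(0,s_i)$. Then $v\cdot V_i\le0$ for all $i$. The positive relation among the $V_i$, $i\notin J$, forces $v\cdot V_i=0$ for those $i$. In particular $s_0$ is still a peak, so $\partial_e(v\cdot g)(s_0)=0$. By (4.9) below, $\sum_Jc_j\,v\cdot V_j=0$ with all $c_j>0$. Thus $v$ is orthogonal to every $V_i$, and $v=0$.

*Localization.* Let $p=p_0+\varepsilon f'\in\mathcal D$. As $\varepsilon\to0$ and $f'\to f^0$, the function $R_{\varepsilon v}/\varepsilon$ becomes close to $F_{f^0}-v\cdot g$, uniformly for bounded $v$. Choose small disjoint coordinate balls $N_i$ about the $s_i$, and then a small $\rho>0$. Put $\mathcal B=\{|\theta|\le\rho\varepsilon\}$. For all small $\varepsilon$, and all $f'$ in a fixed neighborhood of $f^0$, the following hold.

(a) For $\theta\in\mathcal B$, the function $\sigma_iR_\theta$ is positive and strongly concave on $N_i$. It has an interior maximum $\Lambda_i(\theta)$ at a point $s_i(\theta)$. Off the $N_i$ we have $|R_\theta|\le\min_i\Lambda_i(\theta)-c\varepsilon$.

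(b) On $\mathcal B\times\prod\bar N_i$ the function $\lambda$ is smooth, $\lambda_i>0$ for $i\notin J$, and $\partial_e\lambda_j\le-c$ for $j\in J$.

(c) At most one $\theta\in\mathcal B$ makes all the $\Lambda_i(\theta)$ equal.

(d) $\inf\{\Lambda(\theta):|\theta|\ge\rho\varepsilon/2\}>\Lambda(0)$.

Statements (a) and (b) follow by continuity. For (c), note that $\nabla\Lambda_i(\theta)=V_i(\theta,s_i(\theta))$. The Jacobian of $(\Lambda_i-\Lambda_0)_{i\ge1}$ is thus uniformly near a fixed invertible matrix, so this map is injective on the ball. For (d), conditions (A2) and (A3) give $\mu(P_\theta,P_0)\ge c\min(|\theta|,1)$, which handles $|\theta|\ge C\varepsilon$. On the remaining range, $\Lambda(\varepsilon v)/\varepsilon$ converges uniformly to $\mathcal L(v)$.

By (d), $M$ is nonempty and lies in the interior of $\mathcal B$. The same is true of $M_n$ with probability tending to one.

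*A necessary condition.* Let $Q'$ be any probability with $\mu(Q',P)$ small. By (a),
$$\mu(Q',P_\theta)=\max_i\sup_{N_i}\sigma_i(F_{Q'}-F_\theta),\qquad\theta\in\mathcal B .$$
Suppose an interior point $\theta$ minimizes this expression. Suppose also that, for each $i$, the $i$th supremum becomes strictly smaller when a ball of radius $r$ about some $s_i'\in N_i$ is removed. Then
$$\lambda_j(\theta,\mathbf s')\ge-Cr\qquad\text{for all }j. \tag{4.7}$$
Indeed, the $j$th barycentric coordinate is an affine function $x\mapsto\lambda_j+w\cdot x$ with $|w|\le C$. It is nonnegative at every vertex, so $w\cdot V_i(\theta,s_i')\ge-\lambda_j$ for all $i$. If (4.7) failed, $w\cdot V_i(\theta,\cdot)$ would be bounded below by a positive number on each of the $d+1$ balls. A small step in direction $-w$ would then lower every supremum.

Taking $Q'=P$ and $r\to0$ shows that $\lambda(\theta,\mathbf s(\theta))\ge0$ for $\theta\in M$. If all its entries are positive, then any $d$ of the vectors $\nabla\Lambda_i(\theta)$ are independent, so any $d$ of the $\Lambda_i$ can be lowered together. In that case minimality requires all the $\Lambda_i(\theta)$ to be equal.

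*The open set.* Move $s_0$ slightly in direction $e$, and let $f$ be the corresponding function from Lemma 4.3. At the density $p_0+\varepsilon f$, the point $\theta=0$ equalizes the $\Lambda_i$, and by (b) it has $\lambda_j<0$ for $j\in J$. By (c), no $\theta\in\mathcal B$ has both equal $\Lambda_i(\theta)$ and $\lambda(\theta,\mathbf s(\theta))\ge0$. By compactness this remains true on an open neighborhood $\mathcal U$ of the density, on which (a)–(d) also hold.

Fix $p\in\mathcal U$ and $\theta^*\in M$, and put $s_i^*=s_i(\theta^*)$. The preceding paragraphs and (b) show that
$$\lambda_j(\theta^*,\mathbf s^*)=0\qquad\text{for some }j\in J. \tag{4.8}$$
From now on constants may depend on $p$ and $\theta^*$.

*Moving one peak.* Let $H_i=-\sigma_i\nabla^2R_{\theta^*}(s_i^*)$. Take $f_\delta$ from Lemma 4.5 with $b=\sigma_0H_0e$. Put $q=p+\alpha f_\delta$, where $0<C_2\alpha\le\delta\to0$ and $C_2$ is large. Then $q$ is a density, $q\le2p$, and $\int(q-p)^2/p\le C\alpha^2\delta$.

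Let $Q'$ be a probability for which $\nu=F_{Q'}-F_q$ is uniformly $o(1)$ and
$$|\nu(s_i^*+h)-\nu(s_i^*)|\le\gamma(\alpha^2+|h|^2)\qquad\text{whenever }s_i^*+h\in N_i .$$
We claim that, for a small fixed $\gamma$, no $\theta$ with $|\theta-\theta^*|\le\gamma\alpha$ minimizes $\mu(Q',P_\theta)$.

For such a $\theta$, let $D_i(h)$ be the increment of $\sigma_i(F_{Q'}-F_\theta)$ from $s_i^*$ to $s_i^*+h$. Then
$$D_i(h)=\sigma_i\bigl[R_{\theta^*}(s_i^*+h)-R_{\theta^*}(s_i^*)\bigr]+\alpha\sigma_iF_{f_\delta}(s_i^*+h)+O\bigl(\gamma(\alpha^2+|h|^2)\bigr).$$
The first term is at most $-c|h|^2$, and the second is at most $C\alpha|h|$. So $D_i(h)\le-\alpha^2$ for $|h|\ge C_1\alpha$, with a suitable $C_1>|e|$.

Take $C_2\ge C_1/c_0$. Put $h^0=\alpha e$, and $h^i=0$ for $i\ge1$. For $|h|\le C_1\alpha$, Taylor's formula and Lemma 4.5 give
$$D_i(h)=\text{const}-\tfrac12(h-h^i)'H_i(h-h^i)+O(\gamma\alpha^2).$$
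The localization needed for (4.7) therefore holds with $s_i'=s_i^*+h^i$ and $r=C\sqrt\gamma\,\alpha$. But (4.8) and (b) give
$$\lambda_j(\theta,\mathbf s')\le-c\alpha+C\gamma\alpha .$$
For small $\gamma$ this contradicts (4.7), and the claim follows.

*Conclusion.* For (i), take $\alpha=Kn^{-1/3}$, $\delta=C_2\alpha$ and $Q'=P_n$. By Lemma 4.2, for large $K$ the conditions on $\nu$ hold with $Q^n$-probability at least $\frac12$. They then hold with $P^n$-probability at least $\frac14e^{-CK^3}$. Choosing $K\ge L/\gamma$ proves (i) for $\theta^*\in M$. If $\theta^*\notin M$, then $\Lambda$ is bounded away from $\Lambda^*$ near $\theta^*$, by lower semicontinuity. In that case (i) follows from the uniform convergence of $\Lambda_n$.

For (ii), take $\theta^*=T(p)$, $\delta=n^{-1/(2\beta+1)}$, $\alpha=\delta^\beta/C_2$ and $Q'=Q$. For large $C_2$ we have $q\in\mathcal U_\beta$. The claim gives $|T(q)-T(p)|>\gamma\alpha$, while $n\int(q-p)^2/p\le C$. Let
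$$E=\{|T_n-T(q)|<\gamma\alpha/2\}.$$
Either $Q^n(E^c)\ge\frac12$, or Lemma 4.2 gives $P^n(E)\ge\frac14e^{-C}$. On $E$ we have $|T_n-T(p)|\ge\gamma\alpha/2$. In either case the error is at least $\gamma\alpha/2$, with probability bounded below, under one of the two laws. □

**Lemma 4.4.** *Under the hypotheses of Theorem 3 there are distinct points $s_0,\dots,s_d$, signs $\sigma_i$, a nonempty set $J\subset\{1,\dots,d\}$ and a direction $e$ at $s_0$ with the following properties. The vectors $V_i=-\sigma_ig(s_i)$ are affinely independent. The barycentric coordinates of the origin satisfy $\lambda_i>0$ for $i\notin J$, and $\lambda_j=0$ for $j\in J$. With $W=\operatorname{span}\{V_i:i\notin J\}$,*
$$-\lambda_0\sigma_0\,\partial_eg(s_0)\equiv\sum_{j\in J}c_jV_j\pmod W,\qquad c_j>0. \tag{4.9}$$
*When $s_0$ moves in direction $e$, $\partial_e\lambda_j=-c_j$ for $j\in J$.*

**Proof.** Suppose first that $k,d\ge2$. By (A3) there is a small ball on which the first component $g^1$ has no zero, and $g^2/g^1$ is not constant on that ball. So some $g^2-cg^1$ has a simple zero. Nearby, its zero set is a manifold of dimension $k-1\ge1$ consisting of simple zeros. Thus under either hypothesis some $v\cdot g$ has $d$ distinct simple zeros.

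The values of $g$ at these zeros lie in $v^\perp$, so they are linearly dependent. Choose a minimal dependent subset, at points $s_0,\dots,s_l$ with $l\le d-1$. Choose the signs so that
$$\sum_{i\le l}\lambda_iV_i=0,\qquad\lambda_i>0,\qquad\sum_{i\le l}\lambda_i=1 .$$
Their span $W$ has dimension $l$ and lies in $v^\perp$. Choose $e$ with $\partial_e(v\cdot g)(s_0)\ne0$. The left side of (4.9), which we call $U$, is then not in $W$.

Let $J=\{l+1,\dots,d\}$. Choose new points $s_j$, $j\in J$, one at a time, so that any $d-l$ of the vectors $U$ and $g(s_j)$ are independent modulo $W$. At each step $g(s_j)$ must avoid finitely many proper subspaces. By (A3) their preimages are closed and nowhere dense, so the choice is possible. The $g(s_j)$ form a basis of $\mathbb R^d/W$ in which $U$ has no zero coordinate. A choice of signs now gives (4.9).

The $d+1$ vectors $V_i$ span $\mathbb R^d$, and the coefficients of their only linear relation have nonzero sum. They are therefore affinely independent. Differentiating $\sum\lambda_iV_i=0$ gives $U+\sum(\partial_e\lambda_i)V_i=0$. Reduction modulo $W$ gives $\partial_e\lambda_j=-c_j$. □

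**Lemma 4.5.** *Let $s_0^*,\dots,s_d^*$ be distinct and let $b\in\mathbb R^k$. For small $\delta$ there is $f_\delta\in C_c^\infty$ with integral zero and the following properties. Its support has volume $O(\delta)$ and lies in a fixed compact set. Its derivatives of order $j\ge0$ are $O(\delta^{-j})$. The function $F_{f_\delta}$ vanishes on fixed neighborhoods of $s_1^*,\dots,s_d^*$, and*
$$F_{f_\delta}(s_0^*+h)=b\cdot h\qquad\text{for }|h|\le c_0\delta .$$
*Consequently $|F_{f_\delta}(s_i^*+h)|\le C|h|$ for all $i$ and $h$.*

**Proof.** Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $\chi(x)=x$ on $[-1,1]$.

For orthants, let $\chi_0$ be a fixed smooth cutoff with small support, equal to $1$ near $0$. Put
$$\Delta(s_0^*+h)=\chi_0(h)\sum_{l=1}^kb_l\,\delta\,\chi(h_l/\delta),\qquad f_\delta=\partial_1\cdots\partial_k\Delta .$$
Then $F_{f_\delta}=\Delta$. In each term of $f_\delta$, at most one derivative falls on $\chi(h_l/\delta)$, which gives the bounds.

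For half-spaces, let $s_0^*=(t,y)$ and put
$$f_\delta(x)=\chi'\Bigl(\frac{x_1+y\cdot z-t}{\delta}\Bigr)\varphi(z).$$
Then
$$F_{f_\delta}(s_0^*+h)=\delta\int\chi\Bigl(\frac{h_0-h_1\cdot z}{\delta}\Bigr)\varphi(z)\,dz .$$
Choose a signed $\varphi\in C_c^\infty$ with $\int(h_0-h_1\cdot z)\varphi(z)\,dz=b\cdot h$ for all $h$. Its support can be placed in any ball. We place it so that $f_\delta$ is supported in a fixed closed ball missing the boundaries of $A_{s_1^*},\dots,A_{s_d^*}$.

In both cases the final assertion follows from $\sup|F_{f_\delta}|\le\int|f_\delta|=O(\delta)$. □

**Proof of Theorem 4.** If $n^{2/3}e_n$ does not tend to infinity, it is bounded along a subsequence, and Theorem 1(iii) applies there.

Suppose $n^{2/3}e_n\to\infty$, and fix an aligned fit $\theta_0$. Repeat the proof of Theorem 1 with $f_n=0$ and $\delta=\sqrt{e_n}$. Now $n\delta^3\to\infty$, so Lemma 4.2 gives $\liminf P^n(E_n)\ge1-C/L$. The bound (4.4) still holds, with a constant independent of $L$, since it used only the upper bounds on $b_i$.

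Evaluate the residual of an exact minimizer at the $s_i$, and average with weights $\lambda_i$. By (4.3), on $E_n$,
$$\min\Lambda_n\ge\Lambda^*+\ell_n-O(1/n).$$
For small $\gamma$ it follows that $\tilde\theta_n\in M_n(e_n)$ on $E_n$. As $L$ is arbitrary, $\operatorname{dist}(\theta_0,M_n(e_n))\to0$ in probability.

Aligned fits are dense in the compact set $M$, so this convergence is uniform over $\theta_0\in M$. Lemma 4.1 gives the other half of Hausdorff convergence. Finally, $\log\det\Sigma$ is strictly concave on $M$ and so has a unique maximizer there. The maximizers over $M_n(e_n)$ converge to it. □

**Proof of Theorem 5.** If $P$ is close to $P_{\theta_0}$, (A2) confines all near-minimizers of $\Lambda$ to a compact ball in $\Theta$. Let $\theta^*$ be a minimizer. It suffices to prove that, on this ball,
$$\Lambda(\theta)\ge\Lambda^*+c|\theta-\theta^*|, \tag{4.10}$$
for then $|\hat\theta_n-\theta^*|\le2\mu(P_n,P)/c$ with probability tending to one. If $\Lambda^*=0$, (4.10) follows from (A2) and the independence of the components of $g_{\theta^*}$.

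Otherwise the peaks of $R_{\theta^*}$ form a compact set. The origin lies in the convex hull of the signed vectors $g_{\theta^*}(s)$ at the peaks, since a separating direction would improve the fit. By hypothesis, the values of $g_{\theta^*}$ at any $d$ distinct points are independent. Carathéodory's theorem therefore gives $d+1$ peaks whose signed vectors contain the origin in the interior of their convex hull. This proves (4.10) near $\theta^*$.

The determinant of these values has constant sign on increasing $d$-tuples. By Cramer's rule, the signs at the $d+1$ peaks alternate. For a second minimizer $\theta'$, the function $F_{\theta'}-F_{\theta^*}$ would weakly alternate at these points. It would then have at least $d$ zeros counted with multiplicity, contrary to hypothesis. So $\theta^*$ is unique, and compactness extends (4.10) to the whole ball. □
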